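# Cardinality Sparsity: Stable Identifiability of Typical Deep Networks with Proportional Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix is cardinality sparse if each of its columns contains few distinct values. We prove that this structure makes the weights of a typical deep network recoverable from a rough approximation of its input–output map.

We consider bias-free ReLU, leaky-ReLU and linear networks of any fixed depth with Gaussian inputs. All widths, including input and output, are of the same order $p$; in the linear case, they must not increase before the output layer. Every column takes its values in its own symmetric, well-separated dictionary of $k$ numbers. Suppose that the weights are drawn uniformly from these dictionaries. Then, with high probability, every network of the same type that has bounded normalized operator norms and small relative $L^2$-error has nearly the same weights in every layer, up to permuting and rescaling neurons. The tolerated error does not depend on $p$, and the dictionaries need not be known.

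As consequences, a product of any fixed number of random sign matrices approximately determines its factors among sign matrices of operator norm $O(\sqrt p)$, and least squares approximately recovers all layers from the optimal order of $p$ samples. The results are information-theoretic, and their constants are not explicit.

## 1 Introduction

Statistical theory for deep learning mostly concerns prediction. But hidden neurons are also interpreted, compared and reused, which presumes that the data determine them. This presumption can fail: in a linear network, the layers $W^2,W^1$ can be replaced by $W^2T^{-1},TW^1$ for any invertible $T$.

Much is known when the function is given exactly. Fefferman (1994) proved that generic deep tanh networks are identifiable, and Phuong & Lampert (2020) and Rolnick & Kording (2020) obtained results for ReLU networks. Statistics needs more, because data determine the function only approximately. In general, close functions need not have close weights (Petersen et al., 2021). Stability or recovery guarantees exist for one hidden layer (Zhong et al., 2017; Berner et al., 2019), for linear networks under null-space conditions (Malgouyres & Landsberg, 2019), and for deep random models in which almost all weights are zero (Neyshabur & Panigrahy, 2013; Arora et al., 2014).

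Mohaddes & Lederer (2025) proposed *cardinality sparsity*, which limits the number of distinct values in each column and leaves the layers dense. They used it to compress matrices and proved prediction bounds for a regularized estimator. They also noted that different sparse parameters can produce the same map. Their bounds match those for $\ell_1$-regularization, so it remained open what cardinality sparsity offers statistically beyond them.

This paper shows that it offers stable identifiability at every fixed depth. For a typical network in the class of Section 2, a small constant prediction error forces a small error in every layer. This holds even for linear networks, where real weights are not identifiable at all.

The closest earlier work concerns two factors. Slawski et al. (2013) and Kueng & Tropp (2019) proved uniqueness of exact low-rank factorizations with a binary factor. For proportional dimensions and constant noise, statistical-physics arguments predict that the factors of a Gram matrix (Barbier et al., 2024) and the layers of a perceptron (Barbier et al., 2025) become recoverable. We know of no earlier theorem giving dimension-free stability for dense networks of arbitrary depth, linear or not.

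Under the assumptions of Section 2, the three main contributions are:

- We prove stable identifiability of all layers, with a tolerance that does not depend on the width (Theorem 1).
- We deduce approximate uniqueness of long matrix products, and we show that the dictionary encoding of a typical network cannot be compressed further (Corollaries 1 and 2).
- We show that order $p$ samples are sufficient and necessary for recovering the weights (Theorem 2).

Section 2 defines the networks. Section 3 states the identifiability results, and Section 4 treats regression. Appendix A collects the technical results, and Appendix B contains all proofs.

## 2 Cardinality-Sparse Networks

Throughout, we fix a depth $L\ge1$, a cardinality $k\ge2$, and constants $\Delta\in(0,1]$, $K\ge1$, $B\ge6\sqrt K$ and $a\in[0,1]$. All other constants may depend on these.

The activation is $\varphi(z):=\max\{z,az\}$, so that $a=0$ gives ReLU and $a=1$ gives linear networks. The widths satisfy $p_0,\dots,p_L\in[p,Kp]$. **If $a=1$, we also assume $p_0\ge p_1\ge\dots\ge p_{L-1}$.**

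For $\Theta=(W^L,\dots,W^1)$ with $W^l\in\mathbb R^{p_l\times p_{l-1}}$, define
$$h^0(x):=x,\qquad h^l:=\varphi\big(W^lh^{l-1}/\sqrt p\big)\quad(1\le l<L),\qquad g_\Theta:=h^L:=W^Lh^{L-1}/\sqrt p .$$
For scalar- or vector-valued functions, $\|f\|^2:=\mathbb E\|f(x)\|_2^2$ with $x\sim\mathcal N(0,I_{p_0})$.

**Definition 1 (Cardinality-sparse networks).** A *dictionary* is a set $D=-D\subset[-1,1]$ of $k$ numbers at mutual distance at least $\Delta$. The class $\mathcal A$ consists of all $\Theta$ such that every column of every $W^l$ takes its values in some dictionary and $\|W^l\|_{\rm op}\le B\sqrt p$.

A network is *uniformly encoded* if each column has an arbitrary fixed dictionary and all entries are drawn independently and uniformly from their dictionaries.

A uniformly encoded network lies in $\mathcal A$ with probability $1-o(1)$, by Hoeffding's inequality on $1/4$-nets of the unit spheres. Moreover, $\mathbb E\|g_\Theta\|^2$ is of order $p$.

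Call a square matrix *monomial* if it has exactly one nonzero entry in each row and column. Such matrices permute and rescale neurons.

**Definition 2 (Distance up to symmetries).** We set
$$\operatorname{dist}(\Theta,\Theta'):=\inf\ \max_{l}\ \frac1{p^2}\big\|W^l-Q_lW'^{\,l}Q_{l-1}^{-1}\big\|_F^2 .$$
Here $Q_0$ and $Q_L$ are identity matrices. The infimum is over monomial $Q_1,\dots,Q_{L-1}$, which must be nonnegative if $a<1$. These transformations do not change $g_{\Theta'}$.

**Example 1 (Exceptional networks).** Let $a=1$ and $L=2$. Let $H$ be a Hadamard matrix and $S$ a random diagonal sign matrix. The networks $(H,H^\top)$ and $(SH,H^\top S)$ both compute the identity, but their distance is typically of order one. Identifiability can therefore hold only for most encodings.

## 3 Identifiability in Deep Learning

### 3.1 A General Guarantee

**Theorem 1 (Stable identifiability).** For every $\delta>0$, there are $\sigma>0$ and $p^*$ such that the following holds for $p\ge p^*$. Let $\Theta$ be uniformly encoded. With probability at least $1-\delta$, we have $\Theta\in\mathcal A$, and every $\Theta'\in\mathcal A$ satisfies
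$$\|g_\Theta-g_{\Theta'}\|^2\le\sigma^2p\quad\Longrightarrow\quad\operatorname{dist}(\Theta,\Theta')\le\delta .$$

The competitor $\Theta'$ may depend on $\Theta$ in any way and may use other dictionaries. The number $\sigma$ is a relative error and does not depend on the width.

The first corollary concerns matrix products.

**Corollary 1 (Products of sign matrices).** For every $\delta>0$, there is $\sigma>0$ such that the following holds for large $p$. Let $W^1,\dots,W^L$ be independent and uniform on $\{\pm1\}^{p\times p}$. With probability at least $1-\delta$, whenever sign matrices $V^1,\dots,V^L$ of operator norm at most $B\sqrt p$ satisfy
$$\|W^L\cdots W^1-V^L\cdots V^1\|_F^2\le\sigma^2p^{L+1},$$
there are signed permutation matrices $\Pi_l$, with $\Pi_0=\Pi_L=I$, such that $W^l$ and $\Pi_lV^l\Pi_{l-1}^\top$ differ in at most $\delta p^2$ entries for every $l$.

The second corollary concerns memory. Storing a dictionary index for each of the $P:=\sum_lp_lp_{l-1}$ weights takes $P\log_2k$ bits. No other representation saves a fixed fraction of these bits at sufficiently small constant error.

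**Corollary 2 (Incompressibility).** For every $\delta>0$, there is $\sigma>0$ such that the following holds for large $p$. Let $\mathcal G$ be any fixed family of at most $k^{(1-\delta)P}$ functions, and let $\Theta$ be uniformly encoded. With probability at least $1-\delta$, all $f\in\mathcal G$ satisfy $\|g_\Theta-f\|^2>\sigma^2p$.

### 3.2 Further Insights

The proof removes one layer at a time. Write the two networks as $Wh$ and $W'h'$, where $h$ and $h'$ are the last hidden features. If $W$ and $W'$ were each independent of $(h,h')$, then one fixed linear map would send typical few-valued vectors to few-valued vectors. Such a map must be almost monomial.

The difficulty is that $h'$ may depend on $W$. The lower layers of the competitor can have several times as many bits as $W$, so they could store $W$ entirely.

Lemma 1 excludes this. It shows that an arbitrarily small fraction of the outputs, observed at a small constant noise level, carries essentially all information about $h$. The competitor's lower layers must therefore spend almost all of their bits on the true lower layers, and almost none are left for $W$.

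A union bound over pairs of candidates cannot prove this lemma, since the few rows involved contain far less randomness than $h$. We use additive structure instead. If the information in a random linear form of $h$ remained bounded, adding such forms would eventually stop increasing it. Over the real numbers, this is possible only if the forms are already almost known.

The argument needs many outputs and a competitor with the same widths and cardinality. It does not cover scalar outputs or asymmetric dictionaries. It gives neither an efficient algorithm nor an explicit value of $\sigma$.

## 4 Weight Recovery in Regression

Let $\Theta$ be uniformly encoded, and consider $n$ independent samples
$$y_i=g_\Theta(x_i)+u_i,\qquad x_i\sim\mathcal N(0,I_{p_0}),\quad u_i\sim\mathcal N(0,\varsigma^2I_{p_L}),$$
with inputs, noise and $\Theta$ independent, and any fixed $\varsigma>0$. Let $\widehat\Theta$ minimize $\sum_i\|y_i-g_{\Theta'}(x_i)\|_2^2$ over $\Theta'\in\mathcal A$.

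**Theorem 2 (Sample complexity).**

1. For every $\delta>0$, there is $C$ such that $p\ge C$ and $n\ge Cp$ imply $\operatorname{dist}(\Theta,\widehat\Theta)\le\delta$ with probability at least $1-\delta$.
2. There are $c,\delta_0>0$ such that, for large $p$ and $n\le cp$, every estimator is at distance more than $\delta_0$ from $\Theta$ with probability at least $1/2$.

A constant number of noisy scalar observations per weight thus suffices to estimate every layer.

## Appendix A: Technical Results

### A.1 Notation and Standard Facts

We write $H$ for entropy and $I$ for mutual information, both in nats. We write $G$ for a standard normal variable and $\bar f:=f-\mathbb Ef(x)$.

A *uniform row* $w$ has independent coordinates, each uniform on a dictionary. Their variances satisfy $\nu_j\in[\Delta^2/4,1]$.

For $\Theta\in\mathcal A$, each $h^l$ is $\Lambda$-Lipschitz with $\Lambda:=B^L$, and $h^l(0)=0$. This and the Gaussian Poincaré inequality give
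$$\|u\cdot\bar h^l\|\le\Lambda\|u\|_2\quad\text{for all }u,\qquad\|\mathbb Eh^l(x)\|_2^2\le\Lambda^2Kp.\tag{1}$$

*Observing $y$ at level $\tau$* means observing $y+\tau\xi/\sqrt p$. Here $y$ lies in a finite-dimensional Hilbert space, and $\xi$ is an independent standard Gaussian vector in that space.

We use the following facts, also in conditional form.

**(F1)** If $O_1,O_2,O_3$ are conditionally independent given $\Theta$, then $I(\Theta;O_1\mid O_2,O_3)\le I(\Theta;O_1\mid O_2)$. In particular, the information in such observations is subadditive.

**(F2)** (Guo et al., 2005.) If $O$ observes $y$ at level $\tau$, then for every fixed $y_0$,
$$\frac p{2\tau^2}\,\mathbb E\big\|y-\mathbb E[y\mid O]\big\|^2\le I(y;O)\le\frac p{2\tau^2}\,\mathbb E\|y-y_0\|^2 .$$

**(F3)** (Marton, 1986.) A random element of $\{1,\dots,k\}^N$ with entropy $N\log k-t$ can be coupled to a uniform one with expected Hamming distance at most $\sqrt{Nt/2}$.

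**(F4)** Fix dictionaries and a real matrix $V$ with at most $Kp$ rows and columns. Consider the matrices $W$ over these dictionaries with $\|W-QVQ'\|_F^2\le\delta p^2$ for some monomial $Q,Q'$. Their number is at most $\exp\big(\beta(\delta)p^2+O(p\log p)\big)$, where $\beta(\delta)\to0$ as $\delta\to0$.

To see (F4), round $QVQ'$ entrywise to the dictionaries. Given the permutations and signs, the result is determined by the position of the $O(p)$ logarithmic scales relative to $O(p^2)$ hyperplanes. This leaves $e^{O(p\log p)}$ possibilities. The matrix $W$ differs from the rounded matrix in at most $4\delta p^2/\Delta^2$ entries.

### A.2 Entropy Growth

The following lemma is the main new tool. Its proof uses the pinning technique of Montanari (2008). It also adapts an identity behind the dilation inequality of entropic sumset theory (Green et al., 2025).

**Lemma 1 (Few outputs suffice).** For $C,\Lambda>0$ and $\varepsilon\in(0,1)$, there is $\tau_0>0$ such that the following holds for all $p$ above a threshold depending only on the constants.

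Let $\Theta$ be any finite-valued random variable with $H(\Theta)\le Cp^2$. Let $M=(M_1,\dots,M_d)$, $p\le d\le Kp$, be Hilbert-space-valued functions of $\Theta$ with $\|u\cdot M\|\le\Lambda\|u\|_2$ for all $u$. Let $F(w)=F(w,\Theta)$ satisfy
$$F(w)-F(-w)=c_0\,w\cdot M/\sqrt p$$
for a constant $c_0\in[1,2]$. Let $O$ consist of $\lceil\varepsilon p\rceil$ uniform rows $w_i$, independent of each other and of $\Theta$, and of observations of the $F(w_i)$ at level $\tau_0$.

Then there is a random variable $\Omega$ with $I(\Theta;\Omega\mid O)\le\varepsilon p^2$ and the following property. If $\Theta^*$ is a conditionally independent copy of $\Theta$ given $(O,\Omega)$, then
$$\mathbb E\sum_j\|M_j(\Theta)-M_j(\Theta^*)\|^2\le\varepsilon p .$$

### A.3 Random Neurons

The remaining results concern arbitrary sequences of instances with $p\to\infty$. Since the sequences are arbitrary, the conclusions are uniform. They can therefore be applied conditionally whenever their hypotheses hold in probability.

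The next lemma is a form of Gaussian equivalence (compare Hu & Lu, 2023). Its second part follows Diaconis & Freedman (1984).

**Lemma 2 (Linearization).** Let $h:\mathbb R^{p_0}\to\mathbb R^d$, $p\le d\le Kp$, be $\Lambda$-Lipschitz. Let $U$ be a space of centered functions with $\dim U\le2Kp$, with orthogonal projection $P_U$. Let $\psi$ be $\varphi$ or the identity. For a uniform row $w$, put
$$z_w:=w\cdot\bar h/\sqrt p,\qquad s^2:=\mathbb E_w\|z_w\|^2,\qquad c(b):=\mathbb E\psi'(b+sG),$$
with $c(b):=1$ if $s=0$. Then:

1. For every fixed $b_0$, $\ \sup_{|b|\le b_0}\|P_U\psi(b+z_w)-c(b)z_w\|=o_P(1)$.
2. The $2$-Wasserstein distance between the law of $z_w(x)$ given $w$ and $\mathcal N(0,s^2)$ is $o_P(1)$.

**Lemma 3 (Nondegenerate features).** Let $\Theta$ be uniformly encoded and $0\le l<L$. For every sequence $\kappa\to0$, the covariance matrix of $h^l(x)$ has $o_P(p)$ eigenvalues below $\kappa$.

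In particular, $1/s=O_P(1)$ when Lemma 2 is applied to these features.

### A.4 Linear Maps Between Dictionaries

The following is a variant of the theorem of Friedgut et al. (2002).

**Lemma 4 (Almost monomial maps).** Let $w,w'\in\mathbb R^d$, $p\le d\le Kp$, be arbitrarily coupled uniform rows, possibly over different dictionaries. Let $T$ be a deterministic matrix with $\min_\pm\|w\pm w'T\|_2^2=o_P(p)$. Then there is a monomial $T_0$, with nonzero entries of modulus in $[\Delta/4,4/\Delta]$, such that $\|w'T-w'T_0\|_2^2=o_P(p)$.

### A.5 Removing the Layers

Call a random monomial matrix *tame* if $\|Q\|_{\rm op}+\|Q^{-1}\|_{\rm op}=O_P(1)$.

**Proposition 1 (Induction over layers).** Let $1\le l\le L$, and consider only the first $l$ layers. Let $\Theta$ be uniformly encoded, and let $\Theta'$ be a finite-valued random network on the same probability space. Assume:

- the columns of $\Theta'$ take values in random dictionaries of joint entropy $o(p^2)$;
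- $\Theta'$ satisfies the operator-norm bounds with probability $1-o(1)$;
- $\|\bar h^l-Q_l\bar h'^{\,l}\|^2=o_P(p)$ for a tame $Q_l$.

Then there are tame $Q_1,\dots,Q_{l-1}$ such that, with $Q_0=I$,
$$\|W^t-Q_tW'^{\,t}Q_{t-1}^{-1}\|_F^2=o_P(p^2)\qquad(1\le t\le l).$$
If $a<1$, then each $Q_t$ with $t\le l$ and $t<L$ has $o_P(p)$ negative entries.

## Appendix B: Proofs

### Proof of Lemma 1

**Constants.** Choose an integer $q\ge2$ with $88\Lambda^2K^{3/2}/(\Delta^2q^2)\le\varepsilon$. Put
$$\eta:=\frac{\varepsilon}{2q^4},\quad\zeta:=\frac{\eta}{4(q+2)},\quad C_1:=\frac{4C}\varepsilon+1,\quad N:=\Big\lfloor\frac{2(q+1)C_1}\eta\Big\rfloor+1,\quad m^*:=(q+1)^N .$$
Take a geometric sequence of $\lceil m^*C_1/\zeta\rceil+1$ noise levels, with first term $\Lambda\sqrt K/(4q\sqrt{2C_1})$ and ratio $1/(q+2)$. Let $\tau_{\min}$ be its last term. Choose $\rho\in(0,1)$ with $2\Lambda^2K(m^*)^2\rho\le\tau_{\min}^2$, and set $\tau_0:=\tau_{\min}\sqrt\rho/2$.

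A *thinned row* is a uniform row in which each coordinate is independently kept with probability $\rho$ and otherwise set to zero. An *$m$-sum* is a sum of $m$ independent thinned rows. Put
$$Y(u):=u\cdot M/\sqrt{\rho p}.$$
For an $m$-sum $u$, we have $\mathbb E\|Y(u)\|^2\le\Lambda^2Km$.

An observation of *type* $(m,\tau)$ consists of a fresh $m$-sum $u$ and an observation of $Y(u)$ at level $\tau$. Here $m\le m^*$, and $\tau$ belongs to our sequence.

**Step 1: Every type carries information at most $C_1p$ given $O$.** By (F1) and the chain rule, one more observation of the kind in $O$ carries information at most $H(\Theta)/(\varepsilon p)\le Cp/\varepsilon$.

Consider an $m$-sum $u$. In each coordinate, let $w_j$ be the first value that was kept, or an independent dictionary value if none was kept. Obtain $w^*$ from $w$ by reversing the sign wherever a value was kept. By symmetry of the dictionaries, each of $\pm w,\pm w^*$ is a uniform row.

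We have $u=(w-w^*)/2+e$ with $\mathbb Ee_j^2\le m^2\rho^2$. Hence
$$Y(u)=\frac{F(w)-F(-w)-F(w^*)+F(-w^*)}{2c_0\sqrt\rho}+Y(e),\qquad\mathbb E\|Y(e)\|^2\le\Lambda^2Km^2\rho .$$
Observe the four values of $F$ at level $\tau_0$ and $Y(e)$ at level $\tau/2$. Their combination has noise level at most $\tau$, so adding noise simulates type $(m,\tau)$. By (F1) and (F2), its information is at most
$$4Cp/\varepsilon+2p\Lambda^2Km^2\rho/\tau^2\le C_1p .$$

**Step 2: Pinning.** A *batch* consists of $q+2$ independent observations of every type. Let $\Xi$ consist of $O$ and some number of batches. Let $pJ(m,\tau)$ be the information about $\Theta$ in a fresh observation of type $(m,\tau)$, given $\Xi$. Then $0\le J\le C_1$.

By (F1), each $J(m,\tau)$ decreases as batches are added. We can therefore choose a bounded number of batches such that one further batch lowers $\sum_{m,\tau}J(m,\tau)$ by at most $\zeta$. Fix this $\Xi$. Then $I(\Theta;\Xi\mid O)=O(p)$. By the chain rule and (F1), $q+2$ fresh observations of type $(m,\tau)$ carry information at least
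$$(q+2)\,p\,\big(J(m,\tau)-\zeta\big).\tag{2}$$

The sum $\sum_mJ(m,\tau)$ is monotone in $\tau$ and lies in $[0,m^*C_1]$. Hence there are two consecutive levels $\tau$ and $(q+2)\tau$ with
$$J(m,(q+2)\tau)\ge J(m,\tau)-\zeta\qquad\text{for all }m\le m^*.\tag{3}$$
Fix this $\tau$, and write $J(m):=J(m,\tau)$.

**Step 3: Growth under addition.** Let $m\le m^*/(q+1)$, and let $\mathbf u=(v,u_0,\dots,u_q)$ be independent $m$-sums. At level $\tau$, let

- $V$ observe $Y(v)$;
- $A_0$ observe $Y(u_0+\dots+u_q)$;
- $A_i$ observe $Y(u_i+v)$, for $1\le i\le q$.

Put $A:=(A_0,\dots,A_q)$. In Steps 3 and 4, all informations and conditional expectations are also conditioned on $(\Xi,\mathbf u)$. Since $V$ and $A$ are conditionally independent given $\Theta$,
$$p\big[J((q+1)m)+qJ(2m)\big]\ge I(\Theta;A)=I(V;A)+I(\Theta;A,V)-pJ(m).$$

The combinations $V$, $A_i-V$ and $A_0-\sum_{i\ge1}(A_i-V)$ are noisy versions of $Y(v)$, $Y(u_i)$ and $Y(u_0)$. In units of $\tau^2/p$, the $(q+2)\times(q+2)$ covariance matrix of their noise has trace $q^2+3q+2\le(q+2)^2$. Adding Gaussian noise therefore turns them into $q+2$ independent observations of type $(m,(q+2)\tau)$.

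By (2) and (3), $I(\Theta;A,V)\ge(q+2)p(J(m)-2\zeta)$. Consequently,
$$J((q+1)m)+qJ(2m)\ \ge\ (q+1)J(m)+\frac{I(V;A)}p-\frac\eta2 .$$
If $I(V;A)>\eta p$, then one of $J((q+1)m)$ and $J(2m)$ exceeds $J(m)+\eta/(2(q+1))$. Starting from $m=1$, this cannot happen $N$ times in a row, because $J\le C_1$. Hence there is an $m$ with
$$I(V;A)\le\eta p.\tag{4}$$

**Step 4: A cheap estimate of $Y(v)$.** Fix this $m$. By (F2), each of the $q+2$ observed vectors is estimated by its posterior mean, given its own observation, with root-mean-square error at most $e_0:=\tau\sqrt{2C_1}$.

We have the identity
$$\frac1q\Big(\sum_{i=1}^qY(u_i+v)-Y(u_0+\dots+u_q)\Big)=Y(v)-\frac1qY(u_0).$$
Inserting the posterior means on the left gives an estimate $f(A)$ of $Y(v)$ with error at most $\Lambda\sqrt{Km}/q+2e_0$.

Draw $A^*$ from the conditional law of $A$ given $(V,\Xi,\mathbf u)$, independently of everything else. Then $(V,A^*,\Xi,\mathbf u)$ has the law of $(V,A,\Xi,\mathbf u)$. Comparing both $f(A)$ and $f(A^*)$ with $\mathbb E[Y(v)\mid V]$ gives
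$$\big(\mathbb E\|f(A^*)-Y(v)\|^2\big)^{1/2}\le\Lambda\sqrt{Km}/q+4e_0\le2\Lambda\sqrt{Km}/q.\tag{5}$$
By data processing and (4), $I(\Theta;A^*)\le I(V;A^*)\le\eta p$.

**Step 5: Conclusion.** Generate $R:=q^4p$ copies of $(\mathbf u,A^*)$, independently given $(\Theta,\Xi)$. Let $\Omega$ consist of these copies and the batches. For large $p$,
$$I(\Theta;\Omega\mid O)\le R\eta p+O(p)\le\varepsilon p^2 .$$

Let $\Gamma$ be the Gram matrix of the vectors $M_j(\Theta)-M_j(\Theta^*)$. Then $\|\Gamma\|_F\le4\Lambda^2\sqrt d$. Let $v_1,\dots,v_R$ be the copies of $v$, and put $S:=\sum_iv_iv_i^\top/(Rm\rho)$.

The bound (5) holds for both $\Theta$ and $\Theta^*$, so $\mathbb E\langle S,\Gamma\rangle\le16\Lambda^2Kp/q^2$. Moreover, $\mathbb ES=\operatorname{diag}(\nu_j)$, and for large $p$,
$$\mathbb E\|S-\mathbb ES\|_F^2\le(d^2+dm/\rho)/R\le2d^2/R .$$
Therefore
$$\frac{\Delta^2}4\,\mathbb E\operatorname{tr}\Gamma\le\mathbb E\langle S,\Gamma\rangle+4\Lambda^2\sqrt d\;\mathbb E\|S-\mathbb ES\|_F\le\frac{22\Lambda^2K^{3/2}p}{q^2}.$$
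By the choice of $q$, this gives $\mathbb E\operatorname{tr}\Gamma\le\varepsilon p$. ∎

### Proof of Lemma 2

Let $x,y$ be independent inputs. Gaussian concentration gives the following:

- every fixed moment of $\bar h_j(x)$ is $O(1)$;
- $\big(\sum_j\nu_j\bar h_j(x)^2/p\big)^{1/2}-s\to0$ in $L^2$;
- both $\langle\bar h(x),\bar h(y)\rangle$ and $\sum_j\nu_j\bar h_j(x)\bar h_j(y)$ have $L^4$-norm $O(\sqrt p)$.

Let $\Phi$ have bounded derivatives of orders one to three, and let $G'$ be an independent copy of $G$. Lindeberg's replacement argument in $w$ then yields
$$\mathbb E_w\Phi\big(z_w(x),z_w(y)\big)-\mathbb E\Phi(sG,sG')\to0\quad\text{in }L^2.\tag{6}$$
For a smooth compactly supported $f$, apply (6) to $f\otimes1$ and $f\otimes f$. This shows that $\mathbb E_xf(z_w(x))-\mathbb Ef(sG)=o_P(1)$. Together with $\mathbb E_{w,x}z_w(x)^4=O(1)$, this proves part 2.

For part 1, we may assume $s>0$. Note that $sc(b)=\mathbb E[G\psi(b+sG)]$. Hence changing $\psi$ uniformly by $\epsilon$, or $b$ by $\epsilon$, changes $\psi(b+z_w)-c(b)z_w$ by at most $\epsilon(1+\|z_w\|/s)$ in norm. It thus suffices to treat one fixed $b$ and a mollified $\psi$.

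Put $R_w:=\psi(b+z_w)-c(b)z_w-\mathbb E\psi(b+sG)$. We show that $\mathbb E_w\|P_UR_w\|^2\to0$. This proves part 1 when $U$ contains the coordinates of $\bar h$. **That inclusion is a hypothesis of part 1**, and it holds in every application below.

By (6), $\|\mathbb E_wR_w\|\to0$. Put $D_w:=\psi'(b+z_w)-c(b)$. Resampling $w_j$ to $w_j^*$ changes $R_w$ by
$$(w_j^*-w_j)\bar h_jD_w/\sqrt p+O(\bar h_j^2/p).$$
The Efron–Stein inequality gives
$$\mathbb E_w\|P_U(R_w-\mathbb E_wR_w)\|^2\le\frac4p\sum_j\mathbb E_w\|P_U(\bar h_jD_w)\|^2+O(1/p).$$

Let $k_U(x,y)$ be the kernel of $P_U$, whose $L^2$-norm is $\sqrt{\dim U}$. The last sum equals
$$\mathbb E_{x,y}\Big[k_U(x,y)\,\langle\bar h(x),\bar h(y)\rangle\,\mathbb E_w\big[D_w(x)D_w(y)\big]\Big].$$
The third factor is bounded and tends to zero by (6). By Hölder's inequality, the sum is $O(\sqrt p)\cdot O(\sqrt p)\cdot o(1)=o(p)$. ∎

### Proof of Lemma 3

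The case $l=0$ is trivial. Assume the claim for $l-1$, and let $\Sigma$ be the covariance matrix of $h^{l-1}$. Let $d_i$ be the distance of $\bar h^l_i$ from $U_i:=\operatorname{span}(\bar h^l_1,\dots,\bar h^l_{i-1})$.

We first show that $1/d_i=O_P(1)$ for a uniformly random index $i$. Condition on $i$, the lower layers and the earlier rows. The $i$th row $w$ is then a uniform row.

*Case $a<1$.* Apply Lemma 2 with $U:=U_i+\operatorname{span}(\bar h^{l-1})$. The offset $b:=w\cdot\mathbb Eh^{l-1}(x)/\sqrt p$ is $O_P(1)$ by (1). The two parts of the lemma give
$$d_i^2\ge\operatorname{Var}\big(\varphi(b+sG)-c(b)sG\big)-o_P(1).$$
This variance is continuous and positive for $s>0$, since $\varphi$ is not affine. By induction, $1/s=O_P(1)$, and so $1/d_i=O_P(1)$.

*Case $a=1$.* Here $d_i^2=w\Sigma_iw^\top/p$, where $0\preceq\Sigma_i\preceq\Sigma$ and $\operatorname{rank}(\Sigma-\Sigma_i)<i$. This quadratic form has variance $O(1/p)$ and mean at least $\Delta^2\operatorname{tr}\Sigma_i/(4p)$.

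If $i\le p_l-\epsilon p\le p_{l-1}-\epsilon p$, then $\operatorname{tr}\Sigma_i$ is at least the sum of the $\lfloor\epsilon p\rfloor$ smallest eigenvalues of $\Sigma$. Since $\epsilon>0$ is arbitrary, the induction hypothesis again gives $1/d_i=O_P(1)$.

Now put $\theta:=1/\log(1/\kappa)$. All but $o_P(p)$ indices have $d_i\ge\theta$. If there are $d$ such indices, their Gram matrix has determinant at least $\theta^{2d}$. With probability $1-o(1)$, its eigenvalues are at most $\Lambda^2$. It then has at most $2d\log(\Lambda/\theta)/\log(1/\kappa)=o(p)$ eigenvalues below $\kappa$. Eigenvalue interlacing completes the proof. ∎

### Proof of Lemma 4

Outside a set of $o(p)$ columns, $|(w'T)_j|-|w_j|\to0$ in probability, uniformly in $j$. Take any sequence of such columns, and pass to a subsequence along which their dictionaries converge. Both variables are symmetric, so $(w'T)_j=\sum_tw'_tT_{tj}$ converges in law to the uniform distribution on $k$ points.

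The fourth moment of this sum is at most a constant times its squared variance. By the Paley–Zygmund inequality, the variance is bounded. The squares are then uniformly integrable.

Let $T_{t(j),j}$ be a coefficient of largest modulus. It cannot tend to zero along a subsequence, since the limit would then be Gaussian. Along a further subsequence, the limit is therefore a sum of two independent variables, the first of which takes $k$ values.

If the second variable were not constant, the sum would have at least $k+1$ support points. Hence $\sum_{t\ne t(j)}T_{tj}^2\to0$. Comparing the largest dictionary values shows that $|T_{t(j),j}|\in[\Delta/4,4/\Delta]$ eventually. As the sequence was arbitrary, both statements hold uniformly over the retained columns.

Let $d'$ be the number of distinct values of $t(j)$. With probability $1-o(1)$, the uniform row $w$ lies within Hamming distance $o(p)$ of a fixed set of $2k^{d'}$ vectors. Hence $d'=d-o(p)$.

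Discard $o(p)$ further columns to make $j\mapsto t(j)$ injective. Keep the entries $T_{t(j),j}$, and complete them with ones to a monomial $T_0$. The retained columns contribute $o(p)$ to $\mathbb E\|w'T-w'T_0\|_2^2$. The discarded ones contribute $o_P(p)$ to $\|w'T-w'T_0\|_2^2$, by the hypothesis and the boundedness of the coordinates of $w$ and $w'T_0$. ∎

### Proof of Proposition 1

We use induction on $l$. After permuting the rows of $W'^{\,l}$, we may assume $Q_l=\operatorname{diag}(\alpha_i)$.

Write $W,W'$ for the $l$th layers and $\psi$ for their activation. Write $\Theta_-,\Theta'_-$ for the lower layers and $h,h'$ for their outputs. Let $\Xi$ consist of $\Theta_-$, $\Theta'_-$ and the dictionaries of $W'$.

**Step 1: $W$ is almost independent of $\Xi$.** We claim that
$$H(W\mid\Xi)\ge p_lp_{l-1}\log k-o(p^2).\tag{7}$$
This is immediate for $l=1$, so let $l\ge2$. Choose $\epsilon_p\to0$ such that the following event $\mathcal E$ has probability $1-o(1)$: all operator-norm bounds hold, $\|Q_l\|_{\rm op}\le p$, and $\|\bar h^l-Q_l\bar h'^{\,l}\|^2\le\epsilon_pp$.

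We apply Lemma 1 to $\Theta_-$. Take $M:=\bar h$, and let $F(w)$ be the centered version of $\psi(w\cdot h/\sqrt p)$. Set both to zero if $\Theta_-$ violates a norm bound. The hypotheses hold by (1) and the identity $\varphi(z)-\varphi(-z)=(1+a)z$.

As the rows in $O$, take the first $r:=\lceil\varepsilon p\rceil$ rows of $W$. Let $\varepsilon\to0$ so slowly that the lemma applies and $(\epsilon_p+1/p)/\tau_0^2\to0$.

The copy $\Theta_-^*$ from Lemma 1 satisfies the hypotheses of the proposition at level $l-1$, with $Q_{l-1}=I$. By induction, (F4) and Fano's inequality, $H(\Theta_-\mid\Theta_-^*)=o(p^2)$. By conditional independence, $H(\Theta_-\mid O,\Omega)\le H(\Theta_-\mid\Theta_-^*)$. Hence
$$H(\Theta_-\mid O)\le I(\Theta_-;\Omega\mid O)+H(\Theta_-\mid\Theta_-^*)=o(p^2).$$

Next, we define side information $Z$, which records whether $\mathcal E$ holds.

- On $\mathcal E$, it contains the dictionaries of $W'$, the first $r$ rows of $W$ and $W'$, and $\alpha_1,\dots,\alpha_r$ rounded to multiples of $p^{-2}$.
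- Off $\mathcal E$, it contains $\Theta_-$ and $W$.

Then $H(Z)=o(p^2)$. The pair $(Z,\Theta'_-)$ determines the rows $w_i$ in $O$. It also determines the $F(w_i)$ up to total squared error $2\epsilon_pp+1$. By (F2),
$$I(\Theta_-;O\mid Z,\Theta'_-)\le\frac{p(2\epsilon_pp+1)}{2\tau_0^2}=o(p^2).$$
It follows that
$$H(\Theta_-\mid\Theta'_-)\le H(Z)+I(\Theta_-;O\mid Z,\Theta'_-)+H(\Theta_-\mid O)=o(p^2).$$

The two networks have the same widths and cardinality, and $\Theta_-$ is uniformly encoded. Thus $H(\Theta'_-)\le H(\Theta_-)+o(p^2)$, and so
$$H(\Theta'_-\mid\Theta_-)=H(\Theta'_-)-H(\Theta_-)+H(\Theta_-\mid\Theta'_-)=o(p^2).$$
Since $W$ is independent of $\Theta_-$, this proves (7).

**Step 2: Linearization.** By (7) and (F3), there is a uniformly encoded $\widetilde W$, independent of $\Xi$, with $\mathbb E\|W-\widetilde W\|_F^2=o(p^2)$.

Let $i$ be an independent uniformly random row index. Let $w,\tilde w,w'$ be the $i$th rows of $W,\widetilde W,W'$. Write
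$$h_i^l=\psi(b+z),\quad z:=w\cdot\bar h/\sqrt p,\qquad h_i'^{\,l}=\psi(b'+z'),\quad z':=w'\cdot\bar h'/\sqrt p .$$
The offsets $b,b'$ are $O_P(1)$ by (1) and the operator-norm bounds. By (1), replacing $w$ with $\tilde w$ changes $z$ by $o_P(1)$.

Apply Lemma 2 conditionally on $\Xi$, with $U:=\operatorname{span}(\bar h,\bar h')$. This gives
$$P_U\bar h_i^l=cz+o_P(1),\qquad c:=c(b).\tag{8}$$
By Lemma 3, $1/s=O_P(1)$. As $c\ge\mathbb P(b+sG>0)$, also $1/c=O_P(1)$.

Let $\Sigma$ be the covariance matrix of $h$. Let $\Sigma_\kappa^+$ be its inverse on the eigenvalues at least $\kappa$, and zero on the other eigenspaces. Define
$$\mathcal Rf:=\sqrt p\,\big(\langle f,\bar h_j\rangle\big)_j\,\Sigma_\kappa^+ .$$
Then $\mathcal R=\mathcal RP_U$ and $\|\mathcal Rf\|_2\le\sqrt{p/\kappa}\,\|f\|$. The vector $\mathcal Rz$ is the projection of $w$ onto the retained eigenspaces.

For $\kappa\to0$, the other eigenspaces have total dimension $o_P(p)$ by Lemma 3. Comparing $w$ with $\tilde w$ then gives
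$$\mathcal Rz=w+o_P(\sqrt p).\tag{9}$$
Whenever we apply $\mathcal R$, we let $\kappa\to0$ so slowly that the $o_P(1)$ errors at hand become $o_P(\sqrt p)$.

By hypothesis, $\bar h_i^l=\alpha_i\bar h_i'^{\,l}+o_P(1)$. Thus (8) and (9) give $w=(\alpha_i/c)\,\mathcal R\bar h_i'^{\,l}+o_P(\sqrt p)$. In other words, $W$ is within squared distance $o_P(p^2)$ of a row rescaling of a matrix determined by $(\Xi,W')$. (On the exceptional rows, use a negligible scale.)

By (F4) and Fano's inequality, $H(W\mid\Xi,W')=o(p^2)$. Hence (7) also holds for $W'$. By (F3), there is a row $\tilde w'$, uniform given $\Xi$, with $\|w'-\tilde w'\|_2^2=o_P(p)$.

Lemma 2 now gives the analogue of (8) for the second network, with parameters $s'$ and $c'$. Projecting the hypothesis onto $U$ yields
$$z=\lambda_iz'+o_P(1),\qquad\lambda_i:=\alpha_ic'/c=O_P(1).\tag{10}$$
We have $\|z\|=s+o_P(1)$ and $\|z'\|=s'+o_P(1)$. Therefore $1/s'=O_P(1)$ and $|\lambda_i|=\lambda+o_P(1)$, where $\lambda:=s/s'$. The number $\lambda$ is determined by $\Xi$, and $\lambda+1/\lambda=O_P(1)$.

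**Step 3: Matching the neurons.** Define a matrix $T$, determined by $\Xi$, through $uT:=\lambda\,\mathcal R(u\cdot\bar h'/\sqrt p)$. Its operator norm is at most $\lambda\Lambda/\sqrt\kappa$. By (9) and (10),
$$\tilde w=\operatorname{sign}(\lambda_i)\,\tilde w'T+o_P(\sqrt p).$$
Lemma 4, applied conditionally on $\Xi$, replaces $T$ in this relation by a monomial $T_0$ determined by $\Xi$.

Multiply the resulting relation by $\bar h/\sqrt p$, and compare with (10). This gives
$$\|\tilde w'\cdot(T_0\bar h-\lambda\bar h')\|^2=o_P(p).$$
The left side is $O((1+\lambda^2)p)$ when the norm bounds hold. Its conditional mean given $\Xi$ is at least $\frac{\Delta^2}4\|T_0\bar h-\lambda\bar h'\|^2$. The tame matrix $Q_{l-1}:=\lambda T_0^{-1}$ therefore satisfies
$$\|\bar h-Q_{l-1}\bar h'\|^2=o_P(p),\qquad w=\lambda_i\,w'Q_{l-1}^{-1}+o_P(\sqrt p).\tag{11}$$

**Step 4: Matching the scales.** If $\psi$ is linear, then $c=c'=1$, and so $\lambda_i=\alpha_i$.

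Otherwise, the hypothesis, (10) and part 2 of Lemma 2 give
$$\operatorname{Var}_G\big(\varphi(b+sG)-\alpha_i\varphi(b'+sG/\lambda_i)\big)=o_P(1).$$
All parameters are tight, as are $1/s$ and $1/\lambda_i$, and the variance is continuous in them. It therefore suffices to determine where the variance vanishes.

At such a point, compare the slopes at $\pm\infty$. If $\lambda_i>0$, they give $\alpha_i=\lambda_i$. If $\lambda_i<0$, they give $(1,a)=(\alpha_i/\lambda_i)(a,1)$, which is impossible for $a<1$. Hence $\lambda_i=\alpha_i+o_P(1)$, and $\alpha_i>0$ with probability $1-o(1)$.

The rows of $W-Q_lW'Q_{l-1}^{-1}$ have norm $O_P(\sqrt p)$ uniformly. By (11), a random row has norm $o_P(\sqrt p)$. Thus
$$\|W-Q_lW'Q_{l-1}^{-1}\|_F^2=o_P(p^2).$$
If $l\ge2$, the first part of (11) lets us apply the induction hypothesis to the lower layers. If $l=1$, it reads $\|I-Q_0\|_F^2=o_P(p)$. We can then replace $Q_0$ by $I$, because $\|W'\|_{\rm op}=O_P(\sqrt p)$. ∎

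### Proof of Theorem 1

For $\Theta'\in\mathcal A$, let $\Theta'^\circ$ be the network obtained by rounding all dictionary values toward zero to multiples of $p^{-2}$. For large $p$, it lies in the class with parameters $\Delta/2$ and $B+1$. Moreover,
$$\|g_{\Theta'}(x)-g_{\Theta'^\circ}(x)\|_2=O(p^{-3/2})\,\|x\|_2.\tag{12}$$
There are $e^{O(p\log p)}$ collections of rounded dictionaries and $e^{O(p^2)}$ rounded networks.

Suppose that the theorem fails for some $\delta$. Then there is a sequence of instances with $p\to\infty$ and $\sigma\to0$ in which a violating competitor exists with probability at least $\delta/2$. Select one whenever it exists, and round it. Otherwise, select $\Theta$ itself.

Proposition 1 applies to the selected network, with $l=L$, $Q_L=I$ and the parameters $\Delta/2$ and $B+1$. If $a<1$, reverse the $o_P(p)$ negative entries of the matrices $Q_t$. This and undoing the rounding change each transformed layer by $o_P(p^2)$ in squared norm, since the $Q_t$ are tame.

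The distance between $\Theta$ and the selected competitor is therefore $o_P(1)$, a contradiction. ∎

### Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 1 with $\delta/2$, $a=1$, $K=1$ and all dictionaries $\{\pm1\}$. In this case,
$$\|g_\Theta-g_{\Theta'}\|^2=p^{-L}\|W^L\cdots W^1-V^L\cdots V^1\|_F^2 .$$
Replace the nonzero entries of each $Q_l$ by their signs. Every remaining mismatch contributed at least $1$ to the squared norm in Definition 2.

For Corollary 2, apply Theorem 1 with a small $\delta'\le\delta/2$, and obtain $\sigma'$. Call $\Theta$ *good* if its conclusion holds. Fix $f\in\mathcal G$. All good $\Theta$ with $\|g_\Theta-f\|\le\sigma'\sqrt p/2$ are within distance $\delta'$ of any one of them. By (F4), there are at most $k^{\delta P/2}$ of them if $\delta'$ is small enough. With $\sigma:=\sigma'/2$, the failure probability is at most $\delta'+k^{-\delta P/2}\le\delta$. ∎

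### Proof of Theorem 2

**Part 1.** Condition on $\Theta\in\mathcal A$. Put $|f|^2:=\sum_i\|f(x_i)\|_2^2$ and $\langle u,f\rangle:=\sum_iu_i\cdot f(x_i)$. Let $C'$ denote constants that may change from line to line.

Consider the $e^{O(p^2)}$ functions $f=g_{\Theta'^\circ}-g_\Theta$. Each $|f|$ is an $O(1)$-Lipschitz function of the inputs. Gaussian concentration and a union bound show that, with probability $1-o(1)$, all of them satisfy
$$\langle u,f\rangle\le C'p|f|,\qquad|f|\ge\sqrt n\,\|f\|-C'p .$$
With the same probability, $\sum_i(\|x_i\|_2^2+\|u_i\|_2^2)\le C'np$.

Let $\hat f:=g_{\widehat\Theta}-g_\Theta$, and let $f$ be its rounded version. By (12), $|\hat f-f|\le C'\sqrt n/p$. The least-squares property gives
$$|\hat f|^2\le2\langle u,\hat f\rangle\le C'p|f|+C'n/\sqrt p .$$
Hence $|f|^2\le C'(p^2+n/\sqrt p)$, and so $\|\hat f\|^2/p\le C'(p/n+p^{-3/2})$. Theorem 1, applied with $\delta/2$, finishes the proof of part 1.

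**Part 2.** By (F2), the data carry information at most $n\,\mathbb E\|g_\Theta\|^2/(2\varsigma^2)\le C'np$ about $W^1$.

For small $\delta_0$, (F4) shows that a given estimate is within distance $\delta_0$ of networks with at most $k^{p_0p_1/2}$ different first layers. By Fano's inequality, the success probability is at most
$$\frac{2(C'np+\log2)}{p_0p_1\log k}.$$
This is at most $1/2$ if $c$ is small and $p$ is large. ∎
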